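# Neuron Alignment in Two-layer ReLU Networks at Every Initialization Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes gradient flow on a two-layer ReLU classifier when inputs with equal labels have correlation at least $\mu>0$ and inputs with opposite labels are non-positively correlated. Existing guarantees for such data require a small and balanced initialization. We show that their conclusions about the trained network need neither condition. From any initialization, of norm $\epsilon$, the first layer stays within $25\epsilon/\mu$ of a matrix of rank at most two at all times. We give a necessary and sufficient condition for the loss to vanish, under which the network attains the globally maximal margin. Small initialization matters for the stronger statement that *every* neuron aligns. For $n$ unit-norm inputs whose correlations across classes are at most $-\mu$, we reduce the alignment time $\mathcal O(\log n/\sqrt\mu)$ of Min, Mallada and Vidal to $2\log\frac1\mu+\mathcal O(1)$. We also enlarge the admissible scale from $\exp(-\mathcal O(n\log n/\sqrt\mu))$ to $\mu^{(2+o(1))n}$. Both bounds are optimal, including the constant $2$.

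## 1 Introduction

An overparametrized network can fit its training set in many ways, and gradient methods tend to select simple ones. This preference is often attributed to small initialization, which promotes low rank in linear networks and matrix factorization (Saxe et al., 2014; Gunasekar et al., 2017). For two-layer ReLU networks, Maennel et al. (2018) described a mechanism: while the weights are tiny, the neurons rotate toward a few directions, and only afterwards do they grow.

Orthogonally separable data are the basic setting in which this mechanism has been followed to the end of training. Phuong and Lampert (2021) identified the limit as a combination of two max-margin classifiers, and Wang and Pilanci (2022) showed that this limit is globally optimal. Min, Mallada and Vidal (2024) made the analysis quantitative, with explicit bounds on the alignment time and the initialization scale. All three works start from small balanced weights. They leave open which conclusions need this assumption, and how small the weights must be for those that do.

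**Paper contributions:** We answer both questions. Theorem 1 proves the low-rank bias for every initialization, characterizes when the loss converges to zero, and identifies the limit. Its data assumption is weaker than that of Min et al. (2024). Theorem 2 works under their data assumption. It removes $n$ from their alignment time, improves its dependence on $\mu$ exponentially, and gives their $\mathcal O(1/t)$ guarantee at a scale independent of $n$. Theorem 3 provides matching lower bounds for the rank estimate, the alignment time and the scale.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\hat x=x/\|x\|$, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. A class is denoted by $y\in\{+1,-1\}$, abbreviated to $\pm$ in subscripts. Differential relations hold for almost every time.

## 2 Preliminaries

We first specify the dynamics, and then review the analysis that we improve.

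### 2.1 Problem setting

The data are nonzero inputs $x_1,\dots,x_n\in\mathbb R^D$ with labels $y_i\in\{\pm1\}$. Both classes $\mathcal I_y=\{i:y_i=y\}$ are nonempty. We put $n_y=|\mathcal I_y|$ and $x_y=\sum_{i\in\mathcal I_y}x_i$, and let $X_{\min},X_{\max}$ be the smallest and largest input norms. With $\theta=(W,v)$, $W=[w_1,\dots,w_h]$ and $\sigma(z)=\max\{z,0\}$, the network and the loss are
$$f(x;\theta)=\sum_{j=1}^h v_j\sigma(\langle w_j,x\rangle),\qquad \mathcal L=\sum_{i=1}^n\ell(q_i),\qquad q_i=y_if(x_i;\theta).$$
Here $\ell(q)=e^{-q}$ or $\ell(q)=2\log(1+e^{-q})$, where the factor $2$ only rescales time. In both cases $c=-\ell'$ is positive and decreasing, $c(0)=1$, $c(q)\le2e^{-q}$, and $c(q)/\ell(q)\to1$ as $q\to\infty$. Moreover,
$$|c(q)-1|\le2|q|\ \ (|q|\le1),\qquad c(q)\ge e^{-q}\ \ (q\ge0),\qquad c(q)\ge\tfrac12\ell(q)\ \ (q\ge-1).\tag{1}$$

Write $c_i=c(q_i)$. A *solution* of the gradient flow is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, with
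$$\dot w_j=v_jg_j,\qquad \dot v_j=\langle w_j,g_j\rangle,\qquad g_j=\sum_i c_i\,\xi_{ij}\,y_ix_i,\tag{2}$$
for some measurable $\xi_{ij}(t)\in\partial\sigma(\langle w_j(t),x_i\rangle)$. This includes the solutions of the Clarke inclusion $\dot\theta\in-\partial\mathcal L$, and the Carathéodory solutions with $\sigma'(0)=0$ used by Min et al. (2024). Our results hold for every solution.

We measure the initialization by
$$\epsilon_j^2=\|w_j(0)\|^2+v_j(0)^2,\qquad \epsilon^2=\sum_j\epsilon_j^2=\|\theta(0)\|^2 .$$
Three standard identities follow from (2) (Du et al., 2018; Lyu and Li, 2020):
$$\Delta_j:=\|w_j\|^2-v_j^2\ \text{ is constant},\qquad \tfrac{d}{dt}\|\theta\|^2=4\sum_ic_iq_i,\qquad \dot{\mathcal L}=-\|\dot\theta\|^2.\tag{3}$$
The chain rule is valid for any choice of $\xi_{ij}$, because an absolutely continuous function has zero derivative almost everywhere on its zero set. Note that $|\Delta_j|\le\epsilon_j^2$.

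**Remark 1.** We do not assume balancedness ($\Delta_j=0$). When $\Delta_j>0$, the weight $v_j$ may change sign.

**Remark 2.** Our $\epsilon$ is the norm of all the weights. It corresponds to $\sqrt h\,\epsilon$ in Min et al. (2024).

### 2.2 Neuron alignment with small initialization: an overview

**Prior analysis:** Near the origin all $c_i$ are close to $1$, so the neurons move almost independently. Min et al. (2024) observe that a neuron changes its activation pattern at most $n$ times, and they bound the time spent in each pattern. For balanced, non-degenerate weights with $\epsilon\le\exp(-Cn\log n/\sqrt\mu)$, they conclude that by time $\mathcal O(\log n/\sqrt\mu)$ every neuron is dead or is activated by exactly one whole class. The network then splits into two linear networks. This yields $\mathcal L=\mathcal O(1/t)$ and $\|W\|_F^2\le2\|W\|_2^2+\mathcal O(\epsilon)$.

**Limitations of this analysis:** Each later conclusion depends on the alignment of the slowest neuron, and so inherits the exponentially small scale. Adding up worst-case times over activation patterns also ignores that the norm of a neuron changes exponentially fast.

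**Goal of this paper:** We seek a description of the neurons that holds without the approximation $c_i\approx1$. Where that approximation is needed, we seek sharp bounds.

## 3 Convergence of Two-layer ReLU Networks at Every Initialization Scale

We use two data assumptions, with $\mu\in(0,1]$. The first is orthogonal separability in the sense of Phuong and Lampert (2021). The second is the stronger condition of Min et al. (2024).

**Assumption 1.** $\langle\hat x_i,\hat x_k\rangle\ge\mu$ if $y_i=y_k$, and $\langle x_i,x_k\rangle\le0$ if $y_i\ne y_k$.

**Assumption 2.** $y_iy_k\langle\hat x_i,\hat x_k\rangle\ge\mu$ for all $i,k$.

Define the cones
$$\mathcal S_y=\{w:\ y\,y_i\langle w,x_i\rangle>0\ \ \forall i\},\qquad \mathcal S_{\rm dead}=\{w:\ \langle w,x_i\rangle\le0\ \ \forall i\},$$
and let $K_y$ be the conic hull of the inputs of class $y$. Write the minimum-norm point of their convex hull as $\gamma_yu_y^*$ with $\|u_y^*\|=1$. Then $u_y^*$ is the max-margin direction of class $y$, and $\gamma_y$ is its margin. Set $\Gamma=\gamma_+^{-1}+\gamma_-^{-1}$.

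### 3.1 Main results

The loss cannot vanish if one class loses all of its neurons. The next definition describes what prevents this.

**Definition 1.** Neuron $j$ is a *seed* for class $y$ at a given time if $yv_j>0$, $\langle w_j,x_i\rangle>0$ for some $i\in\mathcal I_y$, and at least one of the following holds:

- (a) $\langle w_j,\hat x_i\rangle^2>\|w_j\|^2-v_j^2$ for this $i$;
- (b) $\langle w_j,x_k\rangle<0$ for all $k\in\mathcal I_{-y}$.

Condition (a) is automatic when $|v_j|\ge\|w_j\|$.

**Theorem 1.** *Under Assumption 1, every solution of (2), from any initialization, has the following properties.*

1. *(Alignment and low rank at all times) There are unit vectors $u_\pm(t)\in K_\pm$ such that for all $j$ and all $t\ge0$,*
$$\big\|w_j(t)-|v_j(t)|\,u_{\operatorname{sign}v_j(t)}(t)\big\|\le 25\,\epsilon_j/\mu ,\tag{4}$$
*where the subtracted term is zero if $v_j(t)=0$. Hence $W(t)$ is within Frobenius distance $25\epsilon/\mu$ of a matrix of rank at most two, and $\|W(t)\|_F^2\le2\|W(t)\|_2^2+625\,\epsilon^2/\mu^2$.*

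2. *(Final convergence and global max margin) $\mathcal L(t)\to0$ if and only if each class has a seed at some time. In that case $\limsup_{t\to\infty}\mathcal L(t)\,t\log t=\Gamma/2$, and for every $x$,*
$$\frac{f(x;\theta(t))}{\log t}\to\frac{\sigma(\langle u_+^*,x\rangle)}{\gamma_+}-\frac{\sigma(\langle u_-^*,x\rangle)}{\gamma_-},\qquad \frac{W(t)W(t)^\top}{\log t}\to\sum_{y}\frac{u_y^*u_y^{*\top}}{\gamma_y}.\tag{5}$$
*The normalized margin $\min_iq_i/\|\theta\|^2$ tends to $1/(2\Gamma)$, which is its maximum over networks of all widths.*

The second theorem gives explicit times. Call neuron $j$ *$\zeta$-admissible for class $y$* if $yv_j(0)\ge\|w_j(0)\|>0$ and $\hat w_j(0)$ has distance at least $\zeta\in(0,1]$ from the ray $\{ax_{-y}:a\ge0\}$. Under the initialization assumptions of Min et al. (2024), every neuron is $\zeta$-admissible for some $\zeta$.

**Theorem 2.** *Under Assumption 2, every solution of (2) has the following properties.*

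1. *(Early alignment) Put $\Lambda=256/(\mu^2\zeta)$ and $\bar n=nX_{\max}/X_{\min}$. Suppose that*
$$\epsilon\le\frac{\Lambda^{-\bar n-1}}{\sqrt{\bar nX_{\max}}},\qquad\text{and let}\qquad t_1=\frac{\log\Lambda}{X_{\min}} .\tag{6}$$
*Then each neuron that is $\zeta$-admissible for class $y$ visits $\mathcal S_{\rm dead}$ during $[0,t_1]$, or lies in $\mathcal S_y$ for all $t\ge t_1$. The latter holds if it initially activates an input of class $y$.*

2. *(Convergence at a scale independent of $n$) Suppose that $\epsilon\le\mu/(4\sqrt{X_{\max}})$. Suppose also that each class $y$ has a neuron with $yv_j(0)\ge\|w_j(0)\|\ge r>0$ that initially activates an input of class $y$. Then for all $t\ge t_2$,*
$$\mathcal L(t)\le\frac{\mathcal L(t_2)}{1+\alpha\mathcal L(t_2)(t-t_2)},$$
*where*
$$\alpha=\frac{\mu X_{\min}^2}{16X_{\max}},\qquad t_2=\frac{6}{X_{\min}}\log\frac6{\mu^2}+\frac{6}{\min_yn_y\gamma_y}\log\frac{3}{\mu r\sqrt{X_{\max}}}.$$

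We add several remarks.

**Alignment through growth:** By (4), a neuron whose output weight has reached $A\epsilon_j/\mu$, with $A>25$, is within angle $\arcsin(25/A)$ of $u_+$ or $u_-$. Alignment therefore depends on the growth of a neuron relative to its own initial size, whether or not the network is near the origin.

**Random initialization:** Take i.i.d. centered Gaussian $w_j(0)$, with $|v_j(0)|\ge\|w_j(0)\|$ and independent uniform signs. Each neuron is a seed for a given class with probability at least $1/4$. So (5) holds with probability at least $1-2(3/4)^h$, at every scale. If both layers have i.i.d. centered Gaussian entries, with arbitrary variances, condition (b) gives probability at least $1-2(1-p)^h$. Here $2p$ is the standard Gaussian measure of $\mathcal S_+$. It is positive because $u_+^*-u_-^*\in\mathcal S_+$, although it can be small.

**The stable rank:** Let $\phi$ be the angle between $u_+^*$ and $u_-^*$. Computing the two eigenvalues in (5) gives
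$$\lim_{t\to\infty}\frac{\|W\|_F^2}{\|W\|_2^2}=\frac{2}{1+\sqrt{1-4\gamma_+\gamma_-\sin^2\phi/(\gamma_++\gamma_-)^2}} .$$
Under Assumption 2 this is at most $2/(1+\mu)$.

**Dead neurons:** Min et al. (2024) consider *regular* solutions, in which a neuron never leaves $\mathcal S_{\rm dead}$. For these, Theorem 2(1) gives their alignment statement with the improved $t_1$ and $\epsilon$.

### 3.2 Comparison with prior work

**Quantitative alignment:** The table compares our results with Theorem 1 of Min et al. (2024), for unit-norm inputs and fixed $\zeta$. Their scale is $\epsilon_0=\exp(-Cn\log n/\sqrt\mu)$, where $C$ depends on the data and the initialization.

| | Min et al. (2024) | This paper |
|---|---|---|
| Alignment time | $\mathcal O(\log n/\sqrt\mu)$ | $2\log\frac1\mu+\mathcal O(1)$ |
| Scale for aligning all neurons | $\epsilon_0$ | $n^{-1/2}(\zeta\mu^2/256)^{n+1}$ |
| Scale for an explicit $\mathcal O(1/t)$ bound | $\epsilon_0$ | $\mu/4$ |
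| Rate constant $\alpha$ | $\mu^2/32$ | $\mu/16$ |
| Low-rank bias | balanced, $\epsilon\le\epsilon_0$ | every initialization |
| Stable rank | $\limsup\le2$ | exact limit |

Boursier and Flammarion (2025) quantify early alignment for general data when $|v_j|\ge\|w_j\|$, with a data-dependent threshold whose scaling in $n$ they leave open. Xiang and Chakraborty (2026) obtain an alignment time without a $\log n$ factor for convolutional networks. They assume small balanced weights and signals in two narrow, nearly antipodal cones, which excludes small $\mu$.

**The limiting classifier:** The limit function in (5) is due to Phuong and Lampert (2021), and its global optimality to Wang and Pilanci (2022). Min, Zhu and Vidal (2025) derive neural collapse from it and also treat several classes. These results assume small balanced weights. What is new here is that *every* trajectory with vanishing loss has this limit, together with a criterion for vanishing loss. For linear networks, Ji and Telgarsky (2019) proved alignment without small initialization. A reduction to two linear networks is unavailable here, since a live neuron may never reach $\mathcal S_\pm$ (Theorem 3).

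**Other related work:** Once the loss of a two-homogeneous network is small enough, it decays at order $1/(t\log t)$, and the weights converge in direction to a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). For ReLU networks such a point need not even be locally optimal (Vardi et al., 2022). Chizat and Bach (2020) obtain global optimality at infinite width under convergence assumptions. Theorem 1 applies at any width.

### 3.3 Proof sketch

**Measuring distance instead of time:** While $v_j>0$, the pre-activations of positive inputs increase and those of negative inputs decrease. This monotonicity underlies the analyses of Phuong and Lampert (2021) and Min et al. (2024). We use a quantitative form: the change is at least $\mu$ times the distance travelled, whatever the values $c_i>0$. After a distance $\mathcal O(\epsilon_j/\mu)$, the neuron activates its whole class. Sign changes do no harm, because $\|w_j\|\le\epsilon_j$ whenever $v_j=0$.

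**A common linear system:** Neurons that activate all of class $y$ follow one time-varying linear system, up to an error of total size $\mathcal O(\epsilon_j/\mu)$. This system preserves a Lorentz form and a convex cone. Together, the two facts show that the deviation from one reference direction $u_y$ is never amplified by more than $\sqrt3$. This proves (4), and reduces the long-time analysis to two directions and two scalars.

**A second-order inequality:** When $c_i\approx1$, a live positive neuron satisfies approximately $\ddot v_j\ge X_{\min}^2v_j$. Thus $v_j$ grows exponentially on both sides of its minimum, regardless of the activation changes. Until the neuron reaches $\mathcal S_+$, its output weight can fall by at most a factor $\mathcal O(1/(\mu\zeta))$ and then rise by at most a factor $\mathcal O(1/\mu)$. Taking logarithms gives $t_1$.

## 4 Worst-case Examples

Three neurons suffice to show that the preceding bounds cannot be improved.

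**Theorem 3.** *For each statement below there is a dataset satisfying Assumption 2, and a balanced initialization of three neurons, such that the statement holds for every solution after rescaling the initialization to norm $\epsilon$.*

1. *(Distance to rank two) Let $\mu\le1/100$. The inputs have unit norm, and for every $\epsilon>0$ the third singular value of $W(t)$ is at least $\epsilon/(6\mu)$ at some time.*

2. *(Alignment time and scale) Let $\mu\le1/100$ and $n\ge4$. The inputs have unit norm, all neurons are $\frac12$-admissible, and both classes have seeds. For every $\epsilon>0$, one positive neuron never visits $\mathcal S_{\rm dead}$ and stays outside $\mathcal S_+$ until time $2\log\frac1\mu-\log10$. Moreover, if $\eta\in(0,1]$, $\mu^\eta\le e^{-6}$ and*
$$4\mu^{(2-\eta)(n-3)}\le\epsilon\le1,$$
*then it stays outside $\mathcal S_+$ until time $\frac12\exp(e^{-13}\mu^{-2\eta})$.*

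3. *(Permanent failure) Let $\mu=1/\sqrt2$ and $n\ge3$. The input norms lie in $[1,2\sqrt2]$, and both classes have seeds. If $5e^{-(n-2)/14}\le\epsilon\le1$, then one positive neuron always activates a positive input but never enters $\mathcal S_+$.*

**A sharp threshold:** For unit-norm inputs and $\zeta=\frac12$, Theorems 2 and 3 determine the worst-case alignment time up to an additive absolute constant. As $n\to\infty$ and $\mu\to0$, they place the critical scale at $\log(1/\epsilon)=(2+o(1))\,n\log(1/\mu)$. If the constant $2$ is reduced, the worst-case alignment time jumps from logarithmic in $1/\mu$ to at least exponential in a power of $1/\mu$.

**The source of the exponential scale:** In parts 2 and 3, one neuron is driven by almost all the inputs and another by about one. The first grows roughly $n$ times faster. It fits the data and suppresses the gradient that the second neuron needs. By Theorem 1, the stranded neuron affects neither the limiting classifier nor the limiting stable rank.

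## 5 Conclusion

On orthogonally separable data, low rank and global margin maximization do not depend on small or balanced initialization. Fast alignment of all neurons does require an exponentially small scale, and we have determined its leading exponent and the time needed. Our results concern gradient flow and two classes. The limits in Theorem 1(2) are asymptotic, and the explicit times in Theorem 2 rely on neurons with $|v_j(0)|\ge\|w_j(0)\|$. We leave discrete steps and multiple classes open.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
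- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR, 2024. arXiv:2307.12851.
- H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. NeurIPS, 2025.
- M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
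- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
- Y. Wang, M. Pilanci. The convex geometry of backpropagation: neural network gradient flows converge to extreme points of the dual convex program. ICLR, 2022.
- W. Xiang, S. Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

## Appendix A. Proof for Theorem 1: Alignment at All Times

Flipping all labels and all $v_j$ preserves (2), so statements about one neuron are proved for the positive class only. For a fixed neuron we drop the index $j$, except in $\epsilon_j$. We write
$$g=g^+-g^-,\qquad g^y=\sum_{i\in\mathcal I_y}c_i\xi_ix_i,\qquad G_y=\sum_{i\in\mathcal I_y}c_ix_i,\qquad C_y=\sum_{i\in\mathcal I_y}c_i .$$
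Both $g^y$ and $G_y$ lie in $K_y$.

### A.1 Auxiliary lemmas

The first lemma collects known geometric facts. Its coherence bound appears in Min et al. (2024).

**Lemma 1.** *Under Assumption 1, $\langle a,b\rangle\ge\mu\|a\|\|b\|$ for $a,b\in K_y$, and $\langle a,b\rangle\le0$ for $a\in K_+$, $b\in K_-$. Under Assumption 2, the first inequality holds on the conic hull of $\{y_ix_i\}$. Moreover $u_y^*\in K_y$, $\gamma_y\ge\sqrt\mu X_{\min}$, and every unit vector $u$ satisfies*
$$\min_{i\in\mathcal I_y}\langle u,x_i\rangle\le\gamma_y=\min_{i\in\mathcal I_y}\langle u_y^*,x_i\rangle .$$

*Proof.* For nonnegative combinations $a=\sum a_ix_i$ and $b=\sum b_ix_i$ within one class,
$$\langle a,b\rangle\ge\mu\Big(\sum a_i\|x_i\|\Big)\Big(\sum b_i\|x_i\|\Big)\ge\mu\|a\|\|b\|.$$
The other two cone statements follow by the same expansion. Taking $a=b=\gamma_yu^*_y$ gives the bound on $\gamma_y$. Since $\gamma_yu_y^*$ is a convex combination of the inputs, $\min_i\langle u,x_i\rangle\le\langle u,\gamma_yu_y^*\rangle\le\gamma_y$. Since it has minimal norm, $\langle u_y^*,x_i\rangle\ge\gamma_y$. ∎

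**Lemma 2.** *Let Assumption 1 hold and let $v\ge0$ on $[s,t]$. Put $P_y(\tau)=\int_s^\tau v\|g^y\|$. For $i\in\mathcal I_y$, the function $\langle w,y\hat x_i\rangle$ is nondecreasing on $[s,t]$, and*
$$\langle w(\tau),y\hat x_i\rangle\ge\langle w(s),y\hat x_i\rangle+\mu P_y(\tau),\qquad P_-(t)\le\|w(s)\|/\mu.\tag{7}$$
*Under Assumption 2, in addition:*

- *(i) if $w(t)\notin\mathcal S_+$, then $\|w\|\le2\|w(s)\|/\mu$ on $[s,t]$;*
- *(ii) if $w(s)\notin\mathcal S_-$, then $\|w\|\ge\mu\|w(s)\|/2$ on $[s,t]$.*

*Proof.* By Lemma 1, $\langle\dot w,y\hat x_i\rangle=v\langle g^y-g^{-y},\hat x_i\rangle\ge\mu v\|g^y\|$. This gives the monotonicity and the first inequality. Whenever $P_->\|w(s)\|/\mu$, all negative inputs have strictly negative pre-activation, so $g^-=0$. Hence $P_-$ never exceeds that value.

Under Assumption 2, let $P(\tau)=\int_s^\tau\|\dot w\|$. Lemma 1 gives $\langle w(\tau),y_i\hat x_i\rangle\ge\langle w(s),y_i\hat x_i\rangle+\mu P(\tau)$ for every $i$. In case (i) this forces $P(t)\le\|w(s)\|/\mu$, and we use $\|w\|\le\|w(s)\|+P$. In case (ii) some $\langle w(s),y_i\hat x_i\rangle$ is nonnegative, so
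$$\|w\|\ge\max\{\mu P,\ \|w(s)\|-P\}\ge\tfrac{\mu}{1+\mu}\|w(s)\|.\qquad ∎$$

Define the reference directions by
$$\dot u_y=G_y-\langle u_y,G_y\rangle u_y,\qquad u_y(0)=u_y^*.\tag{8}$$

**Lemma 3.** *For all $t\ge0$, $u_y(t)$ is a unit vector in $K_y$. Every solution of $\dot d=-\langle d,G_y\rangle u_y$ satisfies $\|d(t)\|\le\sqrt3\,\|d(s)\|$ for $t\ge s\ge0$.*

*Proof.* Drop the index $y$. Let $\Phi=\Phi(t,s)$ be the transition matrix of the linear system
$$\dot p=\lambda G,\qquad\dot\lambda=\langle p,G\rangle,\qquad (p,\lambda)\in\mathbb R^D\times\mathbb R .$$
For any two solutions, $\langle p,p'\rangle-\lambda\lambda'$ is constant. This is the familiar invariant of linear networks (Arora et al., 2018). Thus $\Phi^\top J\Phi=J$ for $J=\operatorname{diag}(I,-1)$, and therefore also $\Phi J\Phi^\top=J$. By Lemma 1, the coefficient matrix maps the closed convex cone $K\times[0,\infty)$ into itself. By the Peano–Baker series, so does $\Phi$.

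Suppose $u(s)$ is a unit vector in $K$, and let $(\bar p,\bar\lambda)$ start from $(u(s),1)$ at time $s$. Then $\bar p\in K$, $\bar\lambda\ge1$ and $\|\bar p\|=\bar\lambda$. The ratio $\bar p/\bar\lambda$ solves the equation in (8), so it equals $u$. Taking $s=0$ proves the first claim.

Next let $(p,\lambda)$ start from $(d(s),0)$. Differentiation shows that $p-\lambda u$ solves the equation for $d$, so $d=p-\lambda u$. Write the last row of $\Phi$ as $(b^\top,a)$. The identity $\Phi J\Phi^\top=J$ gives $a^2=1+\|b\|^2$. Invariance of the cone gives $a\ge0$ and $\langle b,u(s)\rangle\ge0$. Consequently,
$$\bar\lambda(t)=\langle b,u(s)\rangle+a\ge\|b\|,\qquad|\lambda(t)|=|\langle b,d(s)\rangle|\le\bar\lambda(t)\|d(s)\| .$$
Using the conserved quantities,
$$\|d(t)\|^2=(\|p\|^2-\lambda^2)-\frac{2\lambda}{\bar\lambda}\big(\langle p,\bar p\rangle-\lambda\bar\lambda\big)=\|d(s)\|^2-\frac{2\lambda(t)}{\bar\lambda(t)}\langle d(s),u(s)\rangle\le3\|d(s)\|^2.\qquad ∎$$

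### A.2 Proof of Theorem 1, first part

Fix a neuron and a time $t$. If $v(t)=0$, then $\|w(t)\|^2=\Delta\le\epsilon_j^2$ and (4) holds. Suppose $v(t)>0$. Let $s$ be the last zero of $v$ before $t$, or $s=0$ if there is none. In both cases $\|w(s)\|\le\epsilon_j$, so Lemma 2 gives $P_-(t)\le\epsilon_j/\mu$.

Put $d=w-vu_+$, and let $t_*$ be the largest time in $[s,t]$ with $P_+(t_*)\le3\epsilon_j/\mu$. Then
$$\|w(t_*)\|\le\epsilon_j+P_+(t_*)+P_-(t_*)\le5\epsilon_j/\mu,\qquad v(t_*)\le\|w(t_*)\|+\epsilon_j\le6\epsilon_j/\mu .$$
Hence $\|d(t_*)\|\le11\epsilon_j/\mu$.

On the possibly empty interval $(t_*,t]$, (7) gives $\langle w,\hat x_i\rangle>2\epsilon_j$ for all $i\in\mathcal I_+$. There $g^+=G_+$ and $v^2\ge\|w\|^2-\epsilon_j^2\ge\|w\|^2/4$. From (2) and (8),
$$\dot d=-\langle d,G_+\rangle u_+\;-\;vg^-+\langle w,g^-\rangle u_+ .$$
The last two terms together have norm at most $3v\|g^-\|$, whose integral is at most $3\epsilon_j/\mu$. Variation of constants and Lemma 3 yield
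$$\|d(t)\|\le\sqrt3\,(11+3)\,\epsilon_j/\mu\le25\epsilon_j/\mu.$$

This proves (4). Summing squares over $j$ bounds the distance to rank two. By the Eckart–Young theorem, the squared singular values of $W$ beyond the second sum to at most $625\epsilon^2/\mu^2$. ∎

## Appendix B. Proof for Theorem 1: Final Convergence

In this appendix, implied constants may depend on the trajectory.

### B.1 Auxiliary lemmas

**Lemma 4.** *If a neuron is a seed for class $y$ at time $s$, then $\inf_{t\ge s}yv(t)>0$, and afterwards it never loses an activation on class $y$. If $yv(s)>0$ and $w(s)\in\mathcal S_y$, then $w$ stays in $\mathcal S_y$ and $|v|$ is nondecreasing.*

*Proof.* Take $y=+1$. Lemma 2 applies as long as $v>0$. In case (a) it gives $v^2=\|w\|^2-\Delta\ge\langle w(s),\hat x_i\rangle^2-\Delta>0$. In case (b) it gives $g^-=0$, so $\dot v=\sum_{i\in\mathcal I_+}c_i\sigma(\langle w,x_i\rangle)\ge0$. In either case $v$ stays bounded away from zero, and the monotonicity in Lemma 2 holds forever. The last statement is an instance of case (b). ∎

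Let $N_y=\sum_j\sigma(yv_j)^2$ and $N=\max\{N_+,N_-\}$.

**Lemma 5.** *We have*
$$f(x)=N_+\sigma(\langle u_+,x\rangle)-N_-\sigma(\langle u_-,x\rangle)+\mathcal O(\|x\|\sqrt N).\tag{9}$$
*For $i\in\mathcal I_y$,*
$$q_i=N_y\langle u_y,x_i\rangle+\mathcal O(\sqrt N),\tag{10}$$
$$q_i\le X_{\max}(N_y+\epsilon^2),\qquad\dot N_y\le2X_{\max}(N_y+\epsilon^2)C_y.\tag{11}$$
*If $N_y$ is unbounded, then at some time there is a seed for class $y$ that activates all of $\mathcal I_y$.*

*Proof.* Equation (9) follows from (4), the Lipschitz property of $\sigma$ and Cauchy–Schwarz. It implies (10), since $\langle u_y,x_i\rangle>0\ge\langle u_{-y},x_i\rangle$. For (11), discard the nonpositive terms in $q_i$ and in
$$\dot N_y=2\sum_{j:\,yv_j>0}\ \sum_kc_ky_kv_j\sigma(\langle w_j,x_k\rangle),$$
and use $|v_j|\|w_j\|\le v_j^2+\epsilon_j^2$.

If $N_y$ is unbounded, some $yv_j$ becomes so large that (4) gives $\langle w_j,\hat x_i\rangle\ge\mu|v_j|-25\epsilon_j/\mu>\epsilon_j$ for all $i\in\mathcal I_y$. This neuron satisfies Definition 1(a). ∎

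### B.2 Proof of Theorem 1, second part

If $\mathcal L\to0$, then all $q_i\to\infty$. By (11) both $N_y$ are unbounded, and Lemma 5 provides the seeds. From now on suppose that both classes have seeds.

**The loss vanishes.** Suppose $N_y$ were bounded. By (11), the $c_i$ with $i\in\mathcal I_y$ would be bounded away from zero. A seed activating $x_i$ satisfies $\frac d{dt}\langle w,\hat x_i\rangle\ge|v|c_i\|x_i\|$. By Lemma 4, $\|w\|$ and hence $|v|$ would diverge, a contradiction.

Lemmas 4 and 5 therefore give, for each class, a neuron that eventually activates the whole class and has $|v|$ bounded away from zero. By Lemma 1, such a neuron satisfies
$$\|\dot w\|\ge\langle\dot w,u_y^*\rangle\ge|v|\gamma_yC_y.\tag{12}$$
Since $\mathcal L$ is nonincreasing, the $q_i$ are bounded below, so $(C_++C_-)/\mathcal L$ is bounded away from zero. By (3), eventually $-\dot{\mathcal L}\ge a\mathcal L^2$ for some $a>0$. Thus $\mathcal L=\mathcal O(1/t)$, and with (11),
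$$q_i\ge\log t-\mathcal O(1),\qquad N_y\ge X_{\max}^{-1}\log t-\mathcal O(1).\tag{13}$$

**The two classes grow at the same order.** For almost every $t$, $\dot N=\dot N_y$ for a class with $N_y=N$. For that class, (10) gives $q_i\ge\mu X_{\min}N-\mathcal O(\sqrt N)$. By (11), $\dot N\le e^{-\mu X_{\min}N/2}$ for large $t$, so $N=\mathcal O(\log t)$. Together with (13), this turns (10) into
$$q_i=N_y\big(\langle u_y,x_i\rangle+o(1)\big),\qquad i\in\mathcal I_y.\tag{14}$$

**The directions converge.** Let $m_y=\min_{i\in\mathcal I_y}q_i$. For large $t$, (1) gives $c_i/C_y\le2e^{-(q_i-m_y)}$ on $\mathcal I_y$. Since $2ze^{-z}\le1$,
$$m_y\le\frac1{C_y}\sum_{i\in\mathcal I_y}c_iq_i\le m_y+n.\tag{15}$$
Divide by $N_y$ and use (14) and Lemma 1:
$$\langle u_y,G_y\rangle/C_y=\min_{i\in\mathcal I_y}\langle u_y,x_i\rangle+o(1)\le\gamma_y+o(1).$$
Put $\psi=\langle u_y,u_y^*\rangle\in[0,1]$. Since $\langle G_y,u_y^*\rangle\ge\gamma_yC_y$, equation (8) gives
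$$\dot\psi\ge\gamma_yC_y\,(1-\psi-o(1)).$$
Also $\int_0^\infty C_y=\infty$, by (11) and $N_y\to\infty$. Grönwall's inequality yields $\psi\to1$, that is, $u_y\to u_y^*$.

**The growth rate.** Now $m_y=(\gamma_y+o(1))N_y$, so (13) gives $\liminf N_y/\log t\ge1/\gamma_y$. For each $a\in(0,\gamma_y)$, (11) gives $\dot N_y\le e^{-aN_y}$ eventually, so $\limsup N_y/\log t\le1/a$. Hence
$$N_y\sim\gamma_y^{-1}\log t,\qquad m_y\sim\log t,\qquad\|\theta\|^2=2(N_++N_-)+\sum_j\Delta_j\sim2\Gamma\log t.\tag{16}$$
With (9) and (4), this proves (5). It also shows that the normalized margin tends to $1/(2\Gamma)$.

**Optimality of the margin.** Consider any network with $\bar q=\min_iq_i>0$. Write $\gamma_+u_+^*=\sum_{i\in\mathcal I_+}p_ix_i$ as a convex combination. Every partial sum has norm at most $\gamma_+$, because these inputs are positively correlated. Therefore
$$\bar q\le\sum_{i\in\mathcal I_+}p_if(x_i)\le\sum_{j:\,v_j>0}v_j\Big\langle w_j,\sum_{i\in\mathcal I_+:\,\langle w_j,x_i\rangle>0}p_ix_i\Big\rangle\le\gamma_+\sum_{j:\,v_j>0}v_j\|w_j\| .$$
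Combining this with the same bound for the negative class gives $\Gamma\bar q\le\sum_j|v_j|\|w_j\|\le\|\theta\|^2/2$.

**The constant in the loss.** By (3), (15), (16) and $c/\ell\to1$,
$$\tfrac d{dt}\|\theta\|^2=(4+o(1))\,\mathcal L\log t.\tag{17}$$
Following Lyu and Li (2020), we bound the speed by its radial component:
$$-\dot{\mathcal L}=\|\dot\theta\|^2\ge\frac{\langle\theta,\dot\theta\rangle^2}{\|\theta\|^2}=\Big(\frac2\Gamma+o(1)\Big)\mathcal L^2\log t .$$
Integrating the resulting bound on $\frac d{dt}(1/\mathcal L)$ gives $\limsup\mathcal L\,t\log t\le\Gamma/2$. If this inequality were strict, (17) would give $\limsup\|\theta\|^2/\log t<2\Gamma$, contradicting (16). ∎

## Appendix C. Proof for Theorem 2

### C.1 Proof for the early alignment phase

Set $\delta=1/(\Lambda\bar n)$. Then $\delta\le\zeta/4$ and $\delta nX_{\max}=X_{\min}/\Lambda$.

**The outputs stay small.** As long as $X_{\max}\|\theta\|^2\le\delta$, we have $|q_i|\le\delta/2$ and hence $|c_i-1|\le\delta$. By (3), $\frac d{dt}\|\theta\|^2\le2(1+\delta)nX_{\max}\|\theta\|^2$ during that period. For $t\le t_1$ this gives
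$$X_{\max}\|\theta(t)\|^2\le X_{\max}\epsilon^2\Lambda^{2(1+\delta)\bar n}\le\Lambda^{-2+2/\Lambda}/\bar n<\delta .$$
By continuity, $|c_i-1|\le\delta$ on all of $[0,t_1]$.

Fix a neuron that is $\zeta$-admissible for the positive class. Then $v^2=\|w\|^2+|\Delta|$, which has two consequences. First, $|\dot v|\le\|g\||v|$, so $v$ stays positive. Second, for $A\ge1$ and any two times,
$$\|w(t)\|\le A\|w(s)\|\quad\Longrightarrow\quad v(t)\le Av(s).\tag{18}$$

**The neuron cannot shrink too much.** Consider the possibly empty initial part of $[0,t_1]$ on which $w\in\mathcal S_-$. There $\dot w=-v\sum_{i\in\mathcal I_-}c_ix_i$. Put $a=\int_0^tv$ and $w'=w(0)-ax_-$. Then $w-w'$ is a combination of the negative inputs with coefficients at most $\delta a$ in absolute value. These inputs are positively correlated, so
$$\|w-w'\|\le\delta a\|x_-\|\le\delta(\|w(0)\|+\|w'\|).$$
Admissibility gives $\|w'\|\ge\zeta\|w(0)\|$. Hence $\|w\|\ge(\zeta-2\delta)\|w(0)\|\ge\zeta\|w(0)\|/2$ on this part. From the first time at which $w\notin\mathcal S_-$, Lemma 2(ii) applies. Altogether,
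$$\|w(t)\|\ge\tfrac14\mu\zeta\|w(0)\|\qquad(0\le t\le t_1).\tag{19}$$

**Exponential growth around the minimum.** Suppose, for a contradiction, that $w$ avoids $\mathcal S_{\rm dead}$ on $[0,t_1]$ and that $w(t_1)\notin\mathcal S_+$. Let $v$ attain its minimum $v_*$ over $[0,t_1]$ at $t_0$. By (18), (19) and Lemma 2(i),
$$v(0)\le\frac{4v_*}{\mu\zeta},\qquad v(t_1)\le\frac{2v_*}\mu,\qquad\max_{[0,t_1]}\|w\|\le\frac{2v(0)}\mu\le\frac{\Lambda v_*}{32}.\tag{20}$$

Let $\omega=(1-\delta)X_{\min}$, and let $H=\sum_iy_i\sigma(\langle w,x_i\rangle)$ be the potential of Maennel et al. (2018). The derivative $\dot v=\sum_ic_iy_i\sigma(\langle w,x_i\rangle)$ is continuous, and by (20),
$$|\dot v-H|\le\delta nX_{\max}\|w\|\le X_{\min}v_*/32\le\omega v_*/4 .$$
Some $\xi_i$ equals $1$, since the neuron is not dead. All terms in the next sum are nonnegative, so
$$\dot H=v\sum_{i,k}\xi_i\xi_kc_k\langle y_ix_i,y_kx_k\rangle\ge(1-\delta)X_{\min}^2v\ge\omega^2v .$$

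If $t_0<t_1$, then $\dot v(t_0)\ge0$. The last two displays give, for $0\le s\le t_1-t_0$,
$$\dot v(t_0+s)\ge-\tfrac12\omega v_*+\omega^2\int_{t_0}^{t_0+s}v .$$
One more integration gives a Volterra inequality with a nonnegative kernel. Comparison with the corresponding equation yields
$$v(t_0+s)\ge v_*\big(\cosh\omega s-\tfrac12\sinh\omega s\big)\ge\tfrac14v_*e^{\omega s}.$$
Thus $v(t_1)\ge\frac14v_*e^{\omega(t_1-t_0)}$, which is also trivially true if $t_0=t_1$. Reversing time and replacing $H$ by $-H$ gives $v(0)\ge\frac14v_*e^{\omega t_0}$ in the same way. Multiplying the two bounds and using (20),
$$\Lambda^{1-\delta}=e^{\omega t_1}\le\frac{16\,v(0)v(t_1)}{v_*^2}\le\frac{128}{\mu^2\zeta}=\frac\Lambda2 .$$
This is false, because $\Lambda^\delta\le\Lambda^{1/\Lambda}<2$.

So the neuron visits $\mathcal S_{\rm dead}$ or has $w(t_1)\in\mathcal S_+$. In the latter case it stays in $\mathcal S_+$ by Lemma 4. If it initially activates a positive input, Lemma 2 excludes the former case. ∎

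### C.2 Proof of the convergence bound

Call a neuron *captured by class $y$* if $yv>0$ and $w\in\mathcal S_y$. Let $M_y(t)$ be the sum of $v_j^2$ over the neurons captured by class $y$ at time $t$. By Lemma 4, $M_y$ is nondecreasing.

**Uncaptured neurons contribute little.** For an uncaptured neuron, apply Lemma 2(i) from the last zero of $v$, or from time $0$ if there is none. This gives $\|w\|\le2\epsilon_j/\mu$, and hence $|v|\le3\epsilon_j/\mu$. Such neurons together contribute at most $6X_{\max}\epsilon^2/\mu^2\le3/8$ to $|q_i|$. Neurons captured by the opposite class contribute nothing. So for $i\in\mathcal I_y$,
$$-\tfrac38\le q_i\le\tfrac38+X_{\max}(M_y+\epsilon^2)\le\tfrac12+X_{\max}M_y.\tag{21}$$

**Both classes satisfy $M_y(t_2)\ge1/(2X_{\max})$.** Suppose this fails for $y=+1$. By (21), $c_i\ge c(1)>1/3$ for $i\in\mathcal I_+$ throughout $[0,t_2]$. Take the positive neuron in the hypothesis, and let $x_i$ be a positive input that it activates. Put $b=\mu\|w(0)\|/2$. Lemma 2(ii) gives $v\ge\|w\|\ge b$, so $\langle w,e\rangle+b\le2v$ for every unit vector $e$.

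With $e=\hat x_i$,
$$\tfrac d{dt}\big(\langle w,e\rangle+b\big)\ge\tfrac13X_{\min}v\ge\tfrac16X_{\min}\big(\langle w,e\rangle+b\big).$$
At time $t'=\frac6{X_{\min}}\log\frac6{\mu^2}$ we obtain $\|w\|\ge5b/\mu^2>2\|w(0)\|/\mu$. By Lemma 2(i), the neuron is captured.

After $t'$, take $e=u_+^*$. Then $\langle w,e\rangle>0$, and (12) shows that $\langle w,e\rangle+b$ grows at exponential rate at least $n_+\gamma_+/6$. Hence
$$2v(t_2)\ge\frac{3b}{\mu r\sqrt{X_{\max}}}\ge\frac{3}{2\sqrt{X_{\max}}}.$$
This gives $M_+(t_2)\ge9/(16X_{\max})$, a contradiction.

**The rate.** By (1) and (21), $C_++C_-\ge\mathcal L/2$. For $t\ge t_2$, summing the square of (12) over the captured neurons gives
$$-\dot{\mathcal L}\ge\sum_yM_y\gamma_y^2C_y^2\ge\frac{\mu X_{\min}^2}{2X_{\max}}\cdot\frac{(C_++C_-)^2}{2}\ge\alpha\mathcal L^2 .$$
Integration completes the proof. ∎

## Appendix D. Proof for Theorem 3

For the first two parts, take unit vectors $z_1,\dots,z_4\in\mathbb R^4$ with pairwise inner products $\mu\le1/100$. A vector $w$ is determined by $[w]=(\langle w,z_k\rangle)_{k\le4}$. The Gram matrix has eigenvalues $1-\mu$ and $1+3\mu$, so
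$$0.98\,\|[w]\|\le\|w\|\le1.006\,\|[w]\|.$$
In all three parts, $r$ is a scale parameter proportional to $\epsilon$.

### D.1 Distance to rank two

The positive inputs are $z_1,z_2,z_3$, and the negative input is $-z_4$. For $j\le3$, let $\langle w_j(0),z_k\rangle$ equal $r$ if $k\in\{j,4\}$ and $-r$ otherwise, and let $v_j(0)=\|w_j(0)\|$. Then $\|W(0)\|_F\le3.5r$ and $\epsilon\le5r$.

Neuron $j$ initially activates only $z_j$. Thus $w_j=w_j(0)+a_jz_j$ as long as all $a_j<r/\mu$. By symmetry, the $a_j$ solve the same smooth scalar equation $\dot a=c\big(\|w\|(r+a)\big)\|w\|$, whose right side is positive. They therefore reach $r/\mu$ at the same finite time. At that time, the third singular value of $W$ is at least
$$\sqrt{1-\mu}\;r/\mu-3.5r\ge0.95\,r/\mu\ge\epsilon/(6\mu).\qquad ∎$$

### D.2 Alignment time and scale

The negative inputs are $-z_1$ and $-z_2$. The positive inputs are $z_3$ and $m=n-3$ copies of $z_4$. Here $q_k$ and $c_k$ refer to the input $\pm z_k$. Two of the neurons start at
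$$(w_A,v_A)=(rz_4,\,r),\qquad(w_B,v_B)=(-2rz_2,\,-2r).$$
By Lemma 4 they stay in $\mathcal S_+$ and $\mathcal S_-$, respectively. The third neuron $(w,v)$ is positive and balanced, with
$$[w(0)]=r\,\big(\mu,\,-1,\,-\mu(1-\mu),\,-3\mu\big).$$
Then $0.98r\le\|w(0)\|\le1.01r$ and $3r\le\epsilon\le4r$. Neurons $A$ and $B$ are $1$-admissible. The cosine between $w(0)$ and $x_-$ is less than $3/4$, so the third neuron is $\frac12$-admissible.

Let $t''$ be the first time at which $\langle w,z_4\rangle=0$. Until then $w\notin\mathcal S_+$, so it suffices to bound $t''$ from below.

**Shrinking stage.** At first only $-z_2$ is active, so $w=w(0)+raz_2$ and $\|w\|$ decreases. This lasts until the time $t'$ at which $a=1-\mu$. At that time,
$$[w(t')]=r\mu\,(2-\mu,\,-1,\,0,\,-2-\mu),\qquad\|w(t')\|\le3.1\,r\mu .$$
The input $-z_2$ is still active at $t'$, so $\langle w,z_3\rangle>0$ for all $t>t'$. Whether or not $t'$ is finite, the neuron never visits $\mathcal S_{\rm dead}$. We may now assume $t'<t''<\infty$.

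Before $t'$, neuron $B$ ensures $q_2\ge4r^2-\|w\|^2>0$. Hence $|\frac d{dt}\log\|w\||\le c_2\le1$, and
$$t'\ge\log\frac1{4\mu}.\tag{22}$$

**Growing stage.** On $[t',t'']$ we have $w=w(t')+r(a'z_2+\beta z_3)$, where $a'$ and $\beta$ are nondecreasing and start at zero. We have $a'\le\mu$, since otherwise $-z_2$ would be strictly inactive while $a'$ increases. At $t''$ we have $a'+\beta=2+\mu$, so $\beta(t'')\ge2$. Since $\dot\beta\le c_3\|w\|/r\le c_3(5\mu+\beta)$,
$$\int_{t'}^{t''}c_3\,dt\ge\log\frac2{5\mu}.\tag{23}$$
Neuron $B$ does not activate $z_3$, so $q_3\ge0$ and $c_3\le1$. Then (22) and (23) give $t''\ge2\log\frac1\mu-\log10$, which is the first claim.

**The fast neuron suppresses the gradient.** Under the additional hypotheses, $\mu^{(2-\eta)m}\le r\le1$. Put $T=(2-\eta)\log\frac1\mu+1$. Since $\eta\log\frac1\mu\ge6$, we have $T<t''$. Before $t''$, $q_4=v_A\langle w_A,z_4\rangle$, and
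$$\dot q_4\ge mc_4\big(v_A^2+\langle w_A,z_4\rangle^2\big)\ge2mq_4e^{-q_4},\qquad q_4(0)=r^2.\tag{24}$$
So $q_4$ reaches $1$ no later than
$$\frac1{2m}\int_{r^2}^1\frac{e^q}q\,dq\le\frac{\log(1/r)+1}m\le T.$$
As $q_4\le v_A^2$, it follows that $v_A(T)\ge1$.

Let $\tau(t)=\int_T^tc_3$. By (22), (23) and $c_3\le1$,
$$\tau(t'')\ge\log\frac2{5\mu}-\max\{T-t',0\}\ge\eta\log\frac1\mu-4=:\tau_*\ge2 .$$
With $b=\langle w_A,z_3\rangle\ge0$, we have $\dot b\ge c_3v_A$ and $\dot v_A\ge c_3b$. Comparison for this cooperative linear system gives $v_A\ge\cosh\tau$ and $b\ge\sinh\tau$ for $t\ge T$. Whenever $\tau\ge\tau_*-1$, therefore,
$$q_3\ge\tfrac12\sinh2\tau\ge\tfrac18e^{2\tau_*-2}\ge e^{-13}\mu^{-2\eta}.$$
Since $\dot\tau\le2e^{-q_3}$, raising $\tau$ from $\tau_*-1$ to $\tau_*$ takes time at least $\frac12\exp(e^{-13}\mu^{-2\eta})$. ∎

### D.3 Permanent failure

In $\mathbb R^2$, the positive inputs are $x_1=(2,2)$ and $m=n-2$ copies of $x_2=(1,0)$. The negative input is $-x_1$. The neurons start at
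$$(w_A,v_A)=(rx_2,\,r),\qquad(w_B,v_B)=(-rx_2,\,-r),\qquad(w,v)=\big(r(-1,2)/\sqrt5,\ r\big).$$
Thus $\epsilon=\sqrt6\,r$, and the hypothesis gives $r\le1$ and $2\log(1/r)+1\le m/7$. Neurons $A$ and $B$ stay in $\mathcal S_+$ and $\mathcal S_-$. The third neuron always activates $x_1$.

Consider the period before $\langle w,x_2\rangle$ first vanishes. During it, $q:=f(x_2)=v_A\langle w_A,x_2\rangle$ satisfies $\dot q\ge2mqe^{-q}$, as in (24). The coordinates of $w_A$ are nonnegative, so $f(x_1)\ge2q$ and $c_1\le2e^{-2q}$. Over this whole period,
$$\int c_1\,dt\le\frac1m\int_{r^2}^\infty\frac{e^{-q}}q\,dq\le\frac{2\log(1/r)+1}m\le\frac17 .$$
The third neuron is balanced and activates only $x_1$, so $\hat w$ moves with speed at most $2\sqrt2\,c_1$. It turns by at most $2\sqrt2/7<0.41$ radians. Reaching $\langle w,x_2\rangle=0$ requires an angle of $\arctan\frac12>0.46$. Hence the neuron never activates $x_2$, and it never enters $\mathcal S_+$. ∎
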